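# Local $k$-WL Has Deterministic Time Exponent Exactly $k$ on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient high-order Graph Neural Networks (GNNs) replace the global aggregation of the Weisfeiler-Lehman (WL) tests by a local one. The recent LGAN, for example, was proposed as a localized 2-FWL that runs in nearly linear time on sparse graphs. We ask how fast a localized test can be, whatever algorithm evaluates it. For every fixed $k\ge2$, we prove that deciding whether the local $k$-WL test, run to stability, distinguishes two $n$-node graphs takes $\Omega(n^k/\log^C n)$ steps on a deterministic word RAM, for a constant $C$. This holds on graphs of maximum degree three with three node labels. It needs no complexity assumption, and it matches the $O(n^k\log n)$ upper bound up to polylogarithmic factors. The lower bound extends to every test between the local $k$-WL and a test that computes the isomorphism type of the colored ego network of each $k$-tuple. For tests between the local 2-WL and the full 2-FWL we prove a weaker, conditional bound: they need time $n^{6/5-o(1)}$ if finding a tetrahedron in an $N$-vertex 3-uniform hypergraph needs time $N^{4-o(1)}$.

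## 1 Introduction

Message-passing GNNs are bounded in expressive power by the 1-WL test (Xu et al. 2019; Morris et al. 2019). Networks based on the folklore test $k$-FWL go further, but already the 2-FWL aggregates over $n^3$ node triples.

Since many graphs of interest are sparse, a common remedy is to aggregate only along edges. This leads to the local $k$-WL (Morris, Rattan, and Mutzel 2020), and to subgraph GNNs and the local 2-FWL (Zhang et al. 2023). On graphs of bounded degree, one layer of these models costs $O(n^k)$, with $k=2$ for the last two.

Du et al. (2025) aim lower still. Their Line Graph Aggregation Network (LGAN) aggregates over the line graph of each ego network, and is presented as a local simulation of the 2-FWL at nearly linear cost. The LGAN itself does not attain the local 2-WL: it cannot separate an 8-cycle from two 4-cycles. But the question behind it remains. A sparse graph has only $O(n)$ edges, and the verdict of a test is a single bit. Some algorithm might therefore reach that verdict without coloring all $n^k$ tuples. Counting the messages of a particular architecture does not exclude this.

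We exclude it for all deterministic algorithms, equivariant or not. The idea is that the local $k$-WL on a sparse $n$-node graph can carry out almost $n^k$ steps of an arbitrary random-access computation. A faster algorithm for the test would speed up every computation, including its own. **The contributions** are as follows.

1. **We compile computations into sparse graphs.** For fixed $k\ge2$, a $T$-step word-RAM computation on a short input becomes a pair of labeled graphs of degree three with about $T^{1/k}$ nodes. The local $k$-WL distinguishes them exactly when the computation accepts (Theorem 1).
2. **We determine the deterministic time exponent of the local $k$-WL.** On labeled graphs of degree three it is exactly $k$, unconditionally. The lower bound holds for every test between the local $k$-WL and the ego test of Section 2.2 (Theorem 2).
3. **We give a conditional superlinear bound for the 2-FWL.** Deciding any test between the local 2-WL and the 2-FWL in time $O(n^{6/5-\varepsilon})$ on such graphs would refute the 3-uniform hyperclique hypothesis (Theorem 3).

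## 2 Preliminary Concepts

### 2.1 The Basic Notations

Graphs are finite, simple, undirected and node-labeled, and they are given by adjacency lists. We write $\mathcal G_3$ for the graphs of maximum degree at most three with labels in $\{0,1,2\}$. The neighborhood of $v$ is $\mathcal N(v)$, and $\{\!\{\cdot\}\!\}$ is a multiset. For a tuple $\mathbf v$, the tuple $\mathbf v[i\to x]$ has $x$ in place of $v_i$. The integers $k\ge2$ and $r\ge1$ are fixed, and $\tilde O$ hides polylogarithmic factors.

### 2.2 The Weisfeiler-Lehman Tests

Each test below first colors a tuple by its atomic type, that is, by the labels, equalities and adjacencies of its entries. It then refines the colors until they are stable. It *distinguishes* two graphs if their multisets of colors differ in some round.

The **local $k$-WL**, also called $\delta$-$k$-LWL, uses
$$c'(\mathbf v)=\Big(c(\mathbf v),\ \big(\{\!\{c(\mathbf v[i\to x]):x\in\mathcal N(v_i)\}\!\}\big)_{i\le k}\Big).$$

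Let $B_r(\mathbf v)$ be the set of nodes within distance $r$ of an entry of $\mathbf v$. Let $\mathrm{ego}_c(\mathbf v)$ be the isomorphism type of $B_r(\mathbf v)$, with $\mathbf v$ marked and with all its $k$-tuples colored by $c$. The **$(k,r)$-ego test** uses
$$c'(\mathbf v)=\Big(\mathrm{ego}_c(\mathbf v),\ \big(\{\!\{c(\mathbf v[i\to x]):x\in V\}\!\}\big)_{i\le k}\Big).$$
Its first component determines every invariant aggregation over the ego network, including aggregation over its line graph.

The **2-FWL** uses
$$c'(u,v)=\big(c(u,v),\{\!\{(c(u,x),c(x,v)):x\in V\}\!\}\big).$$

A test lies *between* $A$ and $B$ if it distinguishes all pairs that $A$ distinguishes, and only pairs that $B$ distinguishes. It need not be a refinement procedure itself.

### 2.3 The Word RAM

A word RAM has a constant number of $w$-bit registers, a read-only input, and $2^w$ memory words that are initially zero. Memory access, branching, and the usual arithmetic, shift and Boolean operations take one step. Algorithms on $n$-node graphs use $w=O(\log n)$. We only need that the word operations have uniform Boolean circuits of size $w^{O(1)}$.

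## 3 Related Works

### 3.1 The Local $k$-WL-based GNNs

Morris, Rattan, and Mutzel (2020) introduced the local $k$-WL. They also studied the $\delta$-$k$-WL, which additionally aggregates over non-neighbors. Zhang et al. (2023) showed that their strongest subgraph test, SSWL, matches the local 2-WL. They also introduced SLFWL(2), which restricts $x$ in the 2-FWL to the closed neighborhoods of $u$ and $v$. All these tests lie between the local $k$-WL and the $(k,1)$-ego test, with $k=2$ for the last two. Theorem 2 therefore applies to each of them.

### 3.2 The Time Lower Bounds for WL Tests

Grohe (1999) proved that equivalence under each fixed level of the WL hierarchy is P-complete. Berkholz (2013) derived unconditional bounds for existential pebble games from the time hierarchy. OpenAI (2026) obtained an unconditional $n^{\Omega(k)}$ bound for the $k$-FWL with large $k$. Closest to our work, Curticapean et al. (2026) showed that for $k\ge3$ no deterministic multitape Turing machine decides $k$-FWL equivalence in time $O(n^{k-1-\varepsilon})$. The upper bound there is $O(n^{k+1}\log n)$. Our main result concerns the local tests. For them it leaves no gap in the exponent, includes $k=2$, and proves both bounds in the same random-access model.

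Several ingredients are borrowed. The parity gadgets go back to Cai, Fürer, and Immerman (1992), and one-way switches to Grohe (1999). Compiling a succinct parity system into graphs on which WL performs unit propagation is the approach of Curticapean et al. Their addresses are $k$-tuples with checksum zero, which gives about $n^{k-1}$ addresses. Our construction and its analysis use locality to make all $n^k$ tuples available.

Simulating a RAM by a cyclic circuit with read-once memory follows the tri-state circuits of Heath, Kolesnikov, and Ostrovsky (2023). We prove a version with the special wiring that we need. The diagonal argument is the classical one (Cook and Reckhow 1973). Encoding tetrahedra as layered 4-cycles follows Lincoln, Vassilevska Williams, and Williams (2018).

## 4 The Proposed Reduction

The reduction passes from a computation to a Horn program, then to a parity system, and finally to two graphs. Throughout, a map between sets of $k$-tuples is *coordinatewise* if it has the form $f(\mathbf a)=(f_1(a_1),\dots,f_k(a_k))$. It is stored as $k$ tables.

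### 4.1 The Horn Program

A *product Horn program* of side $M$ has atoms $P(\mathbf a)$, where $P$ is a predicate and $\mathbf a\in[M]^k$. It has a list of atoms called facts, and rules
$$P_1(f^1(\mathbf a))\wedge P_2(f^2(\mathbf a))\ \to\ P_3(f^3(\mathbf a))\qquad(\mathbf a\in D_1\times\dots\times D_k),$$
where $D_i\subseteq[M]$ and the maps $f^j$ are coordinatewise. The two premises may coincide. There is one goal atom, which is neither a fact nor a premise.

**Lemma 1.** *Let $\Pi$ be a deterministic word-RAM program, $u$ an input, $w$ a word length and $T$ a time bound. Put $\mu=|\Pi|+|u|+w+\log T$. In time $T^{1/k}\mu^{O(1)}$ one can construct a product Horn program whose goal is derivable if and only if $\Pi$ accepts $u$ within $T$ steps. It has side at most $T^{1/k}\mu^{O(1)}$, and $\mu^{O(1)}$ predicates, facts and rules.*

*Proof.* **Step 1: reading each value once.** We turn the computation into a sequence of strings $z_0,\dots,z_{N-1}$ of length $\mu^{O(1)}$, where $N=2^h=O(Tw)$ and $k$ divides $h$. The sequence has these properties.

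- The string $z_t$ contains $t$. It names either no index or one index $j_t\le t$.
- A fixed circuit of size $\mu^{O(1)}$ computes $z_{t+1}$ from $z_t$ and, if an index is named, from $z_{j_t}$.
- No index is named twice.
- One bit of $z_{N-1}$ says whether $\Pi$ accepted within $T$ steps.

Each $z_t$ holds the input, the processor state, a step counter, some working space and one *record*. The memory is a binary trie of depth $w$, with null pointers for untouched subtrees. Each trie node is the record of some $z_j$, and a pointer to it is the index $j$.

To access the memory, we read the records along one path from the root into the working space. We then spend $w+1$ steps writing new records for that path, from the leaf upward, and keep a pointer to the new root. The old records of the path become unreachable, so none is read again. After halting, or after $T$ simulated steps, the sequence idles.

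**Step 2: routing the reads.** We use $\mu^{O(1)}$ arrays of cells, each indexed by the $h$-bit numbers. A cell is empty or holds a string of length $\mu^{O(1)}$.

An *instruction* names arrays $P,Q,R$, a circuit, and maps $f,g$. Each map is the identity, the flip of one bit, or the partial map $x\mapsto x\pm1$. Whenever $P(x)$ and $Q(f(x))$ are both filled, the circuit is applied to their contents. It either declines or writes a string to $R(g(x))$. We give $\mu^{O(1)}$ instructions that start from $Z(0)=z_0$, produce $Z(t)=z_t$ for all $t$, and never write two different strings to one cell.

For $t<N-1$, the cell $Z(t)$ is copied to $\mathrm{Req}_0(t)$. If $z_t$ names no index, this request is *void*, and $Z(t+1)$ is written directly. Otherwise the request travels to address $j_t$. It carries the list of cells it has visited, so the circuits know its current address.

At level $d$, write an address as $x=(\pi,\rho)$, where $\pi$ consists of the top $d$ bits. For $d\ge1$, consider the non-void requests whose target begins with $\pi$, numbered from zero in order of time. Request number $\rho$ will occupy $\mathrm{Req}_d(\pi,\rho)$. There are at most $2^{h-d}$ such requests, since the targets are distinct.

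For $0\le d<h$, the cell $\mathrm{Cnt}_d(\pi,\rho)$ records how many non-void requests in $\mathrm{Req}_d(\pi,0),\dots,\mathrm{Req}_d(\pi,\rho)$ have next target bit $0$, and how many have $1$. It is computed from $\mathrm{Req}_d(x)$ and, if $\rho>0$, from $\mathrm{Cnt}_d(x-1)$. From it, a request at $x$ with next bit $b$ learns its address $x'=(\pi b,\rho')$ at level $d+1$.

The request then passes through arrays $\mathrm{Mov}_{d,b,i}$ for $i=0,\dots,h-d$. In the $i$-th array, its address has the lowest $i$ bits of $x'$ and the other bits of $x$. Each move thus flips at most one bit. At the end it is copied to $\mathrm{Req}_{d+1}(x')$.

No two requests meet. Suppose that requests from $x_1<x_2$ share a cell of $\mathrm{Mov}_{d,b,i}$. Then they have the same $\pi$ and $b$, and
$$x_2-x_1<2^i,\qquad x_2'\equiv x_1'\pmod{2^i}.$$
But the counting gives $0<x_2'-x_1'\le x_2-x_1$, a contradiction.

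At level $h$ the request is at address $j_t$, where an instruction reads $Z(j_t)$ and computes $z_{t+1}$. Every $\mathrm{Req}$ and $\mathrm{Mov}$ array has a twin. The result retraces the request's path through the twins, again without collisions, and is written to $Z(t+1)$.

The contents just described are closed under the instructions, so no other string is ever written. All of them are written, by induction on $t$: request $t$ needs only $Z(j_t)$ and the counters left by earlier requests.

**Step 3: writing the rules.** We use atoms "bit $p$ of $P(x)$ is $v$" and, for each instruction, "gate $\gamma$ has value $v$ at address $x$", for $v\in\{0,1\}$.

An input gate is derived from its own bit together with either value of the first bit of the other input cell. A gate of fan-in at most two has one rule for each row of its truth table. A bit of $R(g(x))$ is derived from its output gate together with the atom saying that the circuit does not decline. The facts describe $Z(0)$, and the goal follows from the accepting bit of $Z(N-1)$.

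Consider the atoms that describe the filled cells of Step 2, and the gate values of all instructions whose two inputs are filled. This set is closed under the rules, and each of its atoms is derivable by following the execution. So the goal is derivable exactly when $\Pi$ accepts in time.

Finally, split addresses into $k$ blocks of $h/k$ bits, so that $M=2^{h/k}$. A bit flip is coordinatewise. For $x\mapsto x\pm1$, distinguish $k$ cases by the block in which the carry stops. Each case is a product set on which the map is coordinatewise. ∎

### 4.2 The Parity System

A *product parity system* has a set $L$ of *locations*. Each location $\ell$ has a product set of addresses, and an $\mathbb F_2$-variable $\ell(\mathbf a)$ for each address. A *schema* $e$ has a set $L_e$ of one to three locations, a product domain $D_e=D_{e,1}\times\dots\times D_{e,k}$, and coordinatewise maps $f_{e,\ell}$. It stands for the equations
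$$\sum_{\ell\in L_e}\ell\big(f_{e,\ell}(\mathbf a)\big)=b_e\qquad(\mathbf a\in D_e).$$
For $\sigma\in\mathbb F_2^L$ we write $\varphi_e(\sigma)=\sum_{\ell\in L_e}\sigma(\ell)$.

We translate a Horn program as follows. Predicates become locations, so atoms become variables. A fact $x$ gives the equation $x=0$. The goal $y$ gives the *goal equation* $y=1$. A rule gets three new locations with the rule's domain as address set, and each of its instances $x\wedge x'\to y$ gives
$$x+x'+z=0,\qquad z+z'=0,\qquad z+z''=0,\qquad z'+z''+y=0.$$

We then *subdivide*. Each occurrence of a location $\ell$ in one of these schemas gets new locations $\ell_1,\dots,\ell_k$, addressed by the schema's domain. We add the chain of $k$ schemas
$$\ell(f(\mathbf a))+\ell_1(\mathbf a)=0,\quad \ell_1(\mathbf a)+\ell_2(\mathbf a)=0,\quad\dots,\quad\ell_{k-1}(\mathbf a)+\ell_k(\mathbf a)=0,$$
and replace the occurrence $\ell(f(\mathbf a))$ by $\ell_k(\mathbf a)$.

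In *propagation*, a variable becomes *reached* when it is the only unreached variable of an equation with $b_e=0$. A partial assignment is *stable* if every equation is either fully assigned and satisfied, or has at least two unassigned variables.

**Lemma 2.** *The resulting system has the following properties.*

1. *Distinct schemas have distinct location sets, which share at most one location. If $L_e=\{\ell\}$, every variable of $\ell$ occurs in an equation of $e$.*
2. *Any $k$ of the conditions $\varphi_e(\sigma)=b_e$ have a common solution $\sigma\in\mathbb F_2^L$.*
3. *If the goal is derivable, propagation reaches the variable of the goal equation.*
4. *If it is not derivable, there is a stable partial assignment.*

*Proof.* Property 1 is ensured by the subdivision.

For Property 2, take $\sigma=0$ if the goal schema is not among the $k$ conditions. Otherwise some schema of its chain is missing. Put $\sigma=1$ on the chain locations between that schema and the goal schema, and $\sigma=0$ elsewhere.

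For Property 3, the facts are reached, and propagation crosses chains. Once $x$ and $x'$ are reached, so are $z,z',z''$ and $y$.

For Property 4, assign $0$ to the derivable atoms and $1$ to the goal. Assign $0$ to $z,z',z''$ if both premises of their instance are derivable. Give each chain variable the status and value of the variable it copies, and leave everything else unassigned.

If both premises of an instance are derivable, then so is $y$, and all four equations hold. Otherwise the first equation contains unassigned copies of $z$ and of a premise. Each of the other three contains unassigned copies of two of $z,z',z''$. The fact, goal and chain equations meet the requirement by construction. ∎

### 4.3 The Graph Construction

A *network* is a directed graph whose vertices we call *sites*. Isolated sites are discarded. Each site $s$ has two sets of *states*: a subspace $S^0_s$ of an $\mathbb F_2$-vector space, and a coset $S^1_s$ of it, possibly $S^0_s$ itself. Each arc $s\to t$ has a linear map that sends $S_s^\beta$ onto $S_t^\beta$ for $\beta=0,1$. The *size* of the network is $\sum_{s\to t}|S^0_s|$.

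A *shift* on a set of sites is a choice of states $y_s\in S^1_s$ that is compatible with the arcs inside the set.

A *relation* on sites $(s_1,\dots,s_k)$ is a pair of sets $R^\beta\subseteq\prod_iS^\beta_{s_i}$, for $\beta=0,1$. The *visible* relations are generated from the diagonals on the tuples $(s,\dots,s)$ by Boolean operations, and by taking an image or preimage along an arc in one coordinate. Each operation is applied to both $R^0$ and $R^1$.

**Lemma 3.** *From an explicitly given network of size $m$ one can construct graphs $G^0,G^1\in\mathcal G_3$ in time $\tilde O(m)$. Each node is owned by a site, adjacent nodes have equal or adjacent owners, and the following hold.*

*(a) If a visible relation has $R^0\neq\emptyset=R^1$, then the local $k$-WL distinguishes $G^0$ and $G^1$.*

*(b) Each $y\in S^1_s$ gives a bijection $\tau_y$ from the nodes owned by $s$ in $G^0$ to those in $G^1$. For a shift on a set of sites, these bijections form an isomorphism of the induced subgraphs.*

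*(c) The ball of radius $r$ around a node $v$ meets at most two owners, and two such owners are adjacent. The ball around $\tau_y(v)$ meets the same owners.*

*Proof.* We first build a graph of *points*, each carrying a set of states. A site $s$ with $d$ incident arcs becomes a path of $d$ points, one for each arc, all carrying $S^\beta_s$.

For an arc $s\to t$, choose subspaces $0=K_0\subset\dots\subset K_p$ with $\dim K_j=j$, where $K_p$ is the kernel of the arc's map on $S^0_s$. Join the two points of this arc by a path consisting of:

- $2r+2$ points carrying $S^\beta_s$;
- points carrying $S^\beta_s/K_1,\dots,S^\beta_s/K_p$;
- $2r+2$ points carrying $S^\beta_t$.

The last group is owned by $t$, and the first two by $s$.

The nodes of $G^\beta$ are the pairs of a point and one of its states. They have label $2$. Nodes over adjacent points are joined when the natural map sends one state to the other. Each such map is a bijection or is two-to-one, and all degrees are at most three.

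The nodes over the first two inner points of each arc path have degree two. To each of them we attach a pendant path of logarithmic length, whose labels $0$ and $1$ spell an identifier of the point. The pendant path has the same owner as its root.

For (b), let $\tau_y$ add $y$ to every state and carry the pendant paths along. This commutes with the natural maps.

For (c), the owner changes once on each arc path, and any two such places are more than $2r$ apart. All the natural maps are onto, so every path of points lifts from any starting state. The owners met by a ball therefore do not depend on the state or on $\beta$.

For (a), call a subset of $V(G^0)^k\cup V(G^1)^k$ *definable* if it is a union of stable color classes of the local $k$-WL, run on both graphs with common colors. Definable sets are closed under Boolean operations. If $R$ is definable, then so is
$$\{\mathbf v:\ \mathbf v[i\to x]\in R\text{ for some }x\in\mathcal N(v_i)\}.\tag{1}$$

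The color of a tuple determines the 1-WL color of each entry. That color determines the entry's unfolding tree, and hence any identifier attached to it. Once two consecutive points of an arc path are recognized, so are the next ones in both directions. The set of tuples over any given tuple of points is therefore definable.

Diagonals are definable by their atomic types. Using (1) one point at a time moves a definable relation along a site's path, or along an arc in either direction. So every visible relation is definable. If $R^0\neq\emptyset=R^1$, some color occurs in $G^0$ only. ∎

### 4.4 The Track Network

We now turn the parity system into a network with $k$ *tracks*. Track $i$ knows only the $i$-th coordinate of an address, and it holds one additive share of each variable. It has three kinds of sites, whose states are the same for $\beta=0$ and $\beta=1$.

- A **variable site** $(\ell,i,a)$, for each possible $i$-th address coordinate $a$ of $\ell$. Its state is one bit.
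- A **wire** $(e,i)$, for each schema $e$. Its state is one bit.
- An **equation site** $(e,i,a)$, for each $a\in D_{e,i}$. Its states are all vectors in $\mathbb F_2^{L_e}$. For each $\ell\in L_e$, an arc sends the $\ell$-entry to the variable site $(\ell,i,(f_{e,\ell})_i(a))$. A further arc sends the sum of the entries to the wire $(e,i)$.

The tracks are connected only through one **hub** for each schema $e$. A hub belongs to no track. Its states are
$$S^\beta=\{g\in\mathbb F_2^k:\ g_1+\dots+g_k=\beta b_e\},$$
and an arc sends $g_i$ to the wire $(e,i)$. This map is onto because $k\ge2$.

A schema may stand for $M^k$ equations, but it contributes only $O(M)$ to the size of the network.

## 5 Theoretical Properties of the Local Tests

### 5.1 The Computational Power of the Local $k$-WL

**Theorem 1 (The local $k$-WL simulates a word RAM).** *Fix $k\ge2$ and $r\ge1$. Given $\Pi,u,w,T$ as in Lemma 1, one can construct $G^0,G^1\in\mathcal G_3$ in deterministic time $T^{1/k}\mu^{O(1)}$ such that the following hold.*

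- *If $\Pi$ accepts $u$ within $T$ steps, the local $k$-WL distinguishes $G^0$ and $G^1$.*
- *Otherwise the $(k,r)$-ego test does not distinguish them.*

*Proof.* We apply Lemma 3 to the track network of the system given by Lemmas 1 and 2. The time bound follows from these lemmas.

**The accepting case.** Take the diagonal at the hub of $e$, and push its $i$-th coordinate to the wire $(e,i)$ for every $i$. The result is the relation "the $k$ bits sum to $\beta b_e$". For $\mathbf a\in D_e$, pull this back to the equation sites $(e,i,a_i)$. We obtain the visible relation
$$E_{e,\mathbf a}:\qquad\sum_{\ell\in L_e}\sum_{i=1}^k x_i(\ell)=\beta b_e,$$
where $x_i$ is the state in track $i$.

Call a variable $\ell(\mathbf a)$ *learned* if the relation "the $k$ bits sum to zero" is visible on the sites $(\ell,i,a_i)$. Suppose that all variables but one of an equation with $b_e=0$ are learned. Pull their relations back to the equation sites. For the remaining location $\ell$, the relation $\sum_i x_i(\ell)=0$ is a Boolean combination of these relations and $E_{e,\mathbf a}$. Pushing it to the variable sites shows that the last variable is learned too.

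By Lemma 2(3), the variable of the goal equation is learned. Pull its relation back to the goal's equation sites and intersect it with $E_{e,\mathbf a}$. The result is nonempty for $\beta=0$ and empty for $\beta=1$. Lemma 3(a) applies.

**The non-accepting case.** Fix a stable partial assignment $\alpha$. We will define shifts that preserve all colors.

Each site $s$ in a track *sees* a space $U_s$ of linear forms on $\mathbb F_2^L$, where we identify $\ell$ with the form $\sigma\mapsto\sigma(\ell)$. For a variable site, $U_s$ is spanned by its location. For a wire of $e$ it is spanned by $\varphi_e$, and for an equation site of $e$ by $L_e$.

Call a location *ordinary* if it is not the only location of a schema. Wires see no ordinary locations. A site of track $i$ that sees an ordinary location $\ell$ *carries* an address coordinate for it. This is $a$ for the site $(\ell,i,a)$, and $(f_{e,\ell})_i(a)$ for the site $(e,i,a)$.

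A *position* is a $k$-tuple $\mathbf s$ of sites. It is *full* if it has one site in each track, and then its *common view* is $U=\bigcap_iU_{s_i}$. A position that is not full misses some track. We define $\Sigma(\mathbf s)\subseteq\mathbb F_2^L$ by the following conditions on $\sigma$.

- If $\mathbf s$ is not full, we require $\varphi_e(\sigma)=b_e$ for every schema $e$ whose hub occurs in $\mathbf s$.
- If $\mathbf s$ is full, we require $\varphi_e(\sigma)=b_e$ whenever $\varphi_e\in U$. For an ordinary $\ell\in U$, let $\mathbf a$ collect the coordinates carried for it by the $k$ tracks. If $\alpha$ assigns $\ell(\mathbf a)$, we also require $\sigma(\ell)=\alpha(\ell(\mathbf a))$.

Suppose that $\mathbf s$ is full with $\dim U\ge2$. By Lemma 2(1), it consists of equation sites of a single schema. Their coordinates select one of its equations, since the domain is a product. Every variable of a non-ordinary location is assigned the value that its one-variable equation prescribes. Hence:

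$(*)$ If $\dim U\ge2$, the conditions say exactly that $\sigma$ satisfies the selected equation and agrees with $\alpha$ on its assigned variables.

The set $\Sigma(\mathbf s)$ is never empty. For a position that is not full, this is Lemma 2(2). For $\dim U\le1$ there is at most one condition. For $\dim U\ge2$ it follows from $(*)$ and stability.

Now take shares $\lambda=(\lambda_1,\dots,\lambda_k)$ with $\lambda_i\in\mathbb F_2^L$, and put $\sigma=\sum_i\lambda_i$. They give each site of track $i$ the state obtained by evaluating its forms at $\lambda_i$. They give the hub of $e$ the vector $(\varphi_e(\lambda_i))_{i\le k}$. These values are compatible with all arcs.

Call $\lambda$ *admissible* for $\mathbf s$ if $\sigma\in\Sigma(\mathbf s)$. It then defines a shift on the sites of $\mathbf s$, and we write $\tau_\lambda$ for the isomorphism of Lemma 3(b).

**Claim A.** *Let $\lambda$ be admissible for $\mathbf s$, and let $t$ be any site. Some $\lambda'$ is admissible for $\mathbf s[i\to t]$ and gives the same states as $\lambda$ to all $s_j$ with $j\neq i$.*

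The $k-1$ retained sites miss some track $p$. Choose $\sigma'\in\Sigma(\mathbf s[i\to t])$ and add $\sigma+\sigma'$ to $\lambda_p$. Among the retained sites, only a hub could be affected. But for a retained hub we have $\varphi_e(\sigma)=b_e=\varphi_e(\sigma')$, so its state is unchanged. This proves Claim A.

Call hubs and equation sites *upper*, and the other sites *lower*. Every arc leads from an upper site to a lower one.

**Claim B.** *Let $\lambda$ be admissible for $\mathbf s$, and let $t\to s_i$ be an arc. Some $\lambda'$ is admissible for $\mathbf s'=\mathbf s[i\to t]$ and gives the same states as $\lambda$ to all sites of $\mathbf s$.*

If $\mathbf s$ misses a track, then $\mathbf s'$ misses it too, and $\mathbf s'$ contains all hubs of $\mathbf s$. We correct that track as in Claim A.

Let $\mathbf s$ be full, with common view $U$. Since $U^\perp=\sum_jU_{s_j}^\perp$, we can change $\sigma$ by any vector of $U^\perp$ without changing the states on $\mathbf s$. It thus suffices to find $\sigma'\in\Sigma(\mathbf s')$ that agrees with $\sigma$ on $U$.

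If $U=0$, any $\sigma'\in\Sigma(\mathbf s')$ works. Otherwise $U$ is spanned by the single form $\varphi$ that $s_i$ sees, and there are three cases.

- *The site $t$ is the hub of $e$.* Then $\varphi=\varphi_e$, and $\sigma'=\sigma$ works.
- *The position $\mathbf s'$ is full with common view $U$.* Then the conditions are unchanged, and $\sigma'=\sigma$ works.
- *The position $\mathbf s'$ is full with a larger common view.* Then $(*)$ applies to it. If $\Sigma(\mathbf s)$ prescribes the value of $\varphi$, then $\Sigma(\mathbf s')$ prescribes the same value. If not, $\varphi$ is a location whose variable in the selected equation is unassigned. By stability that equation has a second unassigned variable, so both values of $\varphi$ occur in $\Sigma(\mathbf s')$.

This proves Claim B.

**Claim C.** *In every round of the ego test, $c(\mathbf v)=c(\tau_\lambda\mathbf v)$ whenever $\lambda$ is admissible for the position $\mathbf s$ of owners of $\mathbf v$.*

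We use induction on the round. For atomic types, the claim is Lemma 3(b).

For the $i$-th global multiset, choose for each site $t$ the shares $\lambda'$ of Claim A, and map the nodes owned by $t$ by $\tau_{\lambda'}$. This is a bijection $V(G^0)\to V(G^1)$. By induction it matches the two multisets.

For the ego network, let $O_j$ be the set of owners met by the ball around $v_j$. By Lemma 3(c), it is $\{s_j\}$ or consists of the two ends of an arc. Put $\hat s_j=s_j$ in the first case, and let $\hat s_j$ be the upper end in the second. By repeated use of Claim B, we may assume that $\lambda$ is admissible for $\hat{\mathbf s}$, without changing $\tau_\lambda\mathbf v$.

We check that $\lambda$ is then admissible for every position $\mathbf p$ drawn from $O=\bigcup_jO_j$. All hubs of $O$ occur in $\hat{\mathbf s}$, which settles the case that $\mathbf p$ is not full. If $\mathbf p$ is full, it takes one site from each $O_j$, because each $O_j$ meets at most one track. Two cases remain.

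- *Some $\hat s_j$ is the hub of a schema $e$.* Then $\mathbf p$ contains a wire of $e$. Its only possible condition is $\varphi_e(\sigma)=b_e$, which holds.
- *No $\hat s_j$ is a hub.* Then $\hat{\mathbf s}$ is full. It sees everything that $\mathbf p$ sees and carries the same coordinates, so its conditions include those of $\mathbf p$.

Thus $\lambda$ defines a shift on $O$. By Lemma 3(b) and (c), the map $\tau_\lambda$ sends $B_r(\mathbf v)$ onto $B_r(\tau_\lambda\mathbf v)$. By induction it preserves the color of every $k$-tuple there. This proves Claim C.

Finally, choose admissible shares for each position. The resulting maps form a bijection $V(G^0)^k\to V(G^1)^k$ that preserves the colors of every round. ∎

### 5.2 The Time Complexity Analysis

**Theorem 2 (The deterministic time exponent is $k$).** *Fix $k\ge2$ and $r\ge1$.*

1. *There is a constant $C$ with the following property. Let $\mathcal T$ be any test between the local $k$-WL and the $(k,r)$-ego test. Every deterministic word-RAM algorithm deciding $\mathcal T$ needs $\Omega(n^k/\log^Cn)$ steps on some pair of graphs in $\mathcal G_3$ with at most $n$ nodes, for all large $n$.*
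2. *On graphs of bounded degree, both the local $k$-WL and the $(k,r)$-ego test can be decided in deterministic time $O(n^k\log n)$.*

*Proof.* For the lower bound, let $\mathcal A$ decide $\mathcal T$. Define a program $\Delta$ with word length $cq$, where the constant $c$ is large enough for the steps below. On input $u=(\Pi,1^q)$, it builds the graphs of Theorem 1 for $\Pi$, $u$, $w=cq$ and $T=2^q$. It runs $\mathcal A$ on them, with constant overhead, and accepts exactly when $\mathcal A$ answers "not distinguished".

Run $\Delta$ on $u=(\Delta,1^q)$ for large $q$. By Theorem 1, it accepts if and only if it does not accept within $2^q$ steps. So it cannot halt within $2^q$ steps.

For a constant $C'$ independent of $\mathcal A$ and all large $q$, the construction takes at most $2^{q/k}q^{C'}=o(2^q)$ steps, and the graphs have at most that many nodes. Hence $\mathcal A$ takes $\Omega(2^q)$ steps on them. Given $n$, take the largest $q$ with $2^{q/k}q^{C'}\le n$. Then $2^q=\Omega(n^k/\log^{kC'}n)$.

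For the upper bound, we use color refinement. In a node-labeled digraph with $N$ nodes and $E$ arcs, it finds in time $O((N+E)\log N)$ the coarsest refinement of the labeling in which nodes of one class have equally many out-neighbors in every class (Berkholz, Bonsma, and Grohe 2017). A constant number of arc labels can be handled by subdividing the arcs.

Take one node for each $k$-tuple of either graph, labeled by its atomic type. For the local $k$-WL, add an arc labeled $i$ from $\mathbf v$ to $\mathbf v[i\to x]$ for each $x\in\mathcal N(v_i)$.

For the ego test, add two kinds of nodes instead. The first kind represents a tuple with its $i$-th entry deleted. It is labeled $i$ and joined in both directions to all completions. The second kind represents a tuple $\mathbf v$ together with an ordering of $B_r(\mathbf v)$. It is labeled by the size of the ball and the positions of the entries of $\mathbf v$. It receives an arc from $\mathbf v$, and has an arc to each $k$-tuple of the ball, labeled by that tuple's positions in the ordering.

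The balls have bounded size, so both digraphs have size $O(n^k)$. On the tuple nodes, their coarsest stable partitions are those of the respective tests. It remains to compare the class sizes between the two graphs. ∎

The diagonal argument needs determinism. For randomized algorithms, Theorem 1 gives the same exponent under a standard hypothesis.

**Corollary 1.** *Let $\mathcal T$ be as in Theorem 2, and let $0<\varepsilon\le1$. Suppose that a bounded-error algorithm decides $\mathcal T$ on $\mathcal G_3$ in time $O(n^{k-\varepsilon})$. Then satisfiability of polynomial-size circuits with $q$ inputs can be decided in randomized time $2^{(1-\varepsilon/k)q}q^{O(1)}$. In particular, the randomized Strong Exponential Time Hypothesis fails.*

*Proof.* Apply Theorem 1 to exhaustive search, which has $T=2^qq^{O(1)}$ and $\mu=q^{O(1)}$. ∎

### 5.3 The Theoretical Connection to 2-FWL

Theorem 1 makes the local 2-WL perform almost $n^2$ steps one after another. The full 2-FWL stabilizes after $O(n)$ rounds (Döring and Neuen 2026), and our unconditional argument does not cover it. A different network gives a conditional bound.

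A *tetrahedron* in a 3-uniform hypergraph is a set of four vertices all of whose triples are hyperedges. The 3-uniform hyperclique hypothesis implies that finding one among $N$ vertices needs time $N^{4-o(1)}$ (Lincoln, Vassilevska Williams, and Williams 2018). We use it for randomized algorithms.

**Theorem 3 (A conditional bound up to the 2-FWL).** *Suppose that some test between the local 2-WL and the 2-FWL can be decided on $\mathcal G_3$ with bounded error in time $O(n^\gamma)$, where $\gamma\ge1$. Then 4-cycles in $m$-edge graphs can be detected in randomized time $\tilde O(m^\gamma)$, and tetrahedra in randomized time $\tilde O(N^{1+5\gamma/2})$. Under the 3-uniform hyperclique hypothesis, $\gamma\ge6/5$.*

*Proof.* Let $F$ be a graph with $m$ edges, no isolated vertices, and vertex classes $W_1,\dots,W_4$, in which edges join cyclically consecutive classes. We build graphs with $\tilde O(m)$ nodes. The local 2-WL will distinguish them if $F$ has a 4-cycle through all four classes. The 2-FWL will not distinguish them if $F$ has no 4-cycle at all.

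**The network.** The vertices of $W_2\cup W_4$ are variables, and so are three symbols $g_1,g_2,g_3$. Every variable, including those introduced below, has a site whose state is one bit.

Each $X\in W_1\cup W_3$ becomes a *bag* of variables. Put $d=2+\lceil\log_2\deg X\rceil$. Name the neighbors of $X$ in $W_2$ by distinct vectors $(1,0,*)\in\mathbb F_2^d$, and those in $W_4$ by distinct vectors $(0,1,*)$. Each vector $(1,1,*)$ names a new variable of this bag. A state of the bag is a linear functional on $\mathbb F_2^d$, and it gives each variable the value at its name.

We realize the bag by a binary tree of sites. Let $E_j$ be the span of the first $j$ unit vectors. For $0\le j\le d$ and each coset $x+E_j$, there is a site whose states are the functionals on $E_j+\langle x\rangle$. Arcs are restrictions from a coset of $E_{j+1}$ to its two halves. The root, with $j=d$, holds the state of the bag. A leaf whose vector names a variable has an arc to that variable's site. The tree has size $O(d2^d)$.

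For each new variable $z$ of $X$, add variables $p_z,q_z$ and three small bags, with the equations
$$z+g_1+p_z=0,\qquad z+g_2+q_z=0,\qquad p_z+q_z+g_3=\begin{cases}0&X\in W_1,\\ \beta&X\in W_3.\end{cases}$$
Each small bag is one site, whose states are the solutions of its equation, with arcs to its three variables. The network has size $O(m\log m)$. We apply Lemma 3 with $k=2$.

**A 4-cycle through all classes.** Write $x\sim y$ if equality of the two bits is a visible relation on the sites of the variables $x$ and $y$. The diagonal gives $x\sim x$. Such relations can be moved to bags containing $x$ and $y$, and back.

Let $X\in W_1$ and $X'\in W_3$ have common neighbors $u\in W_2$ and $v\in W_4$. The sum of the names of $u$ and $v$ names a variable $z$ in $X$, and a variable $z'$ in $X'$. At the two roots, a Boolean combination of $u\sim u$ and $v\sim v$ yields $z\sim z'$. In the same way, the first two pairs of small bags yield $p_z\sim p_{z'}$ and $q_z\sim q_{z'}$.

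At the third pair of small bags, intersect these last two relations with $g_3\sim g_3$. The result is nonempty for $\beta=0$ and empty for $\beta=1$. Lemma 3(a) applies.

**No 4-cycle.** Regard each variable site as a bag with one variable. Then distinct bags share at most one variable. Within a bag, any two distinct variables can take all four pairs of values.

A state of a bag for $\beta=1$ defines a shift on the sites of that bag. Call states of two bags *compatible* if they agree on the shared variable, if any, and are equal when the bags coincide. By Lemma 3, compatible states preserve the atomic types of node pairs.

Given two compatible states, every third bag has a state compatible with both. If it is one of the two bags, we reuse its state. Otherwise at most two of its variables are prescribed, and a variable prescribed twice receives the same value. Choosing such a state for every bag gives a bijection $V(G^0)\to V(G^1)$. By induction on the round, it matches the multisets of the 2-FWL, so compatible states preserve all colors. Every pair of bags has compatible states, so the graphs are not distinguished.

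**The two applications.** To detect a 4-cycle in an arbitrary graph, assign its vertices to the four classes at random and keep the edges between consecutive classes. A given 4-cycle passes through the classes in order with constant probability.

For tetrahedra, pad the vertex set to $\mathbb F_p^2$ for an odd prime $p=\Theta(\sqrt N)$. For $i\in\mathbb F_p$, let $\Gamma_i$ be the bipartite graph on two copies of $\mathbb F_p^2$ that joins $a$ to $c$ when $c-a=(t,t^2+i)$ for some $t$. The $p$ graphs $\Gamma_i$ cover all pairs $(a,c)$. Each is free of 4-cycles, because the difference of two distinct points of a parabola determines both points.

For each $(i,j)$, take the Cartesian product of $\Gamma_i$, with edges $ac$, and $\Gamma_j$, with edges $bd$. Its four classes consist of the vertices $(a,b)$, $(c,b)$, $(c,d)$ and $(a,d)$. Each edge involves three hypergraph vertices, and we keep it only if they form a hyperedge.

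Since the factors have no 4-cycles, every 4-cycle of the product is the product of an edge $ac$ and an edge $bd$. It passes through all four classes, and it survives exactly when $\{a,b,c,d\}$ is a tetrahedron. We obtain $p^2$ instances with $O(p^5)$ edges each. After error reduction, the total time is $\tilde O(p^{2+5\gamma})=\tilde O(N^{1+5\gamma/2})$. ∎

## 6 Conclusion

We have shown that the local $k$-WL on labeled graphs of degree three can simulate almost $n^k$ steps of any deterministic word-RAM computation on a short input. Standard color refinement is therefore optimal for this test among deterministic word-RAM algorithms, up to polylogarithmic factors. For $k=2$, such algorithms need essentially quadratic time on sparse graphs to decide SSWL or the symmetric local 2-FWL.

The bounds concern worst-case inputs and tests run to stability. They say nothing about tests that are stronger than the upper ends of our intervals, such as a complete isomorphism test. For the full 2-FWL our bound is conditional, and we do not determine its exponent on sparse graphs.
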